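\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\HH}{\mathcal H}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Risk}{\mathrm R_{\U}}
\newcommand{\hRisk}{\hat{\mathrm R}_{\U}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\lit}{\mathrm{lit}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\SOA}{\mathrm{SOA}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}

\title{Regularization Does Not Suffice for Robustly Learning\\ VC Classes, Even Improperly}
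\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarially robust learning of a VC class can require predictors from outside the class. We ask whether it is then enough to minimize a regularized empirical robust risk over a larger class. It is not. We construct a class of VC dimension at most $7$ and a metric adversary for which \emph{every} regularizer, over every model class, fails at every sample size. Sampling from the posterior of any prior fails too, and so does choosing among finitely many regularizers and priors after seeing the data. In contrast, every class of finite Littlestone dimension has an explicit regularizer that succeeds against all adversaries.
\end{abstract}

\section{Introduction}

A predictor is adversarially robust on an example if it labels all allowed perturbations of that example correctly. Let $\X$ be an instance space, let $\Y=\{+1,-1\}$, and let $\U(x)\subseteq\X$ be the nonempty set of perturbations of $x$. From an i.i.d.\ sample $S\sim\D^m$, we want to find a predictor $f:\X\to\Y$ whose robust risk
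\[
\Risk(f;\D)=\Pr_{(x,y)\sim\D}\bigl[\exists z\in\U(x):\ f(z)\ne y\bigr]
\]
is nearly as small as that of the best member of a hypothesis class $\HH$. The obvious method is to minimize the empirical robust risk $\hRisk(h;S)$ over $h\in\HH$. This rule, called RERM, is the idealized form of adversarial training \citep{madry}.

\citet{mhs19} showed that RERM, and indeed every \emph{proper} rule, can fail on a class of VC dimension one. They also showed that an improper rule learns every VC class. We now know that bagging RERMs does so with the same sample complexity as in non-robust learning \citep{m26,hs26}. The conclusion drawn by \citet{mhs19} was that one should consider moving from M-estimation, that is, minimizing an empirical objective, to ensemble methods.

But an M-estimator need not be proper. We are free to optimize over a larger model class, and to say which of its members we prefer:
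\begin{equation}\label{eq:reg}
\hat f\in\argmin_{f\in\Y^\X}\ \hRisk(f;S)+\lambda\Psi(f).
\end{equation}
Here $\lambda>0$, and the regularizer $\Psi:\Y^\X\to\mathbb R\cup\{\infty\}$ is infinite outside the model class. It may be designed with full knowledge of $\HH$, $\U$ and $m$. A lower bound for proper learning says nothing about \eqref{eq:reg}. So is the obstacle only that $\HH$ is the wrong class to optimize over? Or are there VC classes for which no model class and no regularizer will do? We prove two results.
\begin{itemize}
\item There are a class with $\vc(\HH)\le7$ and a metric adversary for which no rule of the form \eqref{eq:reg}, with a fixed way of breaking ties, does appreciably better than a constant predictor. The same holds for sampling from a Gibbs posterior. Moreover, any finite collection of such rules fails \emph{simultaneously} on one realizable distribution, so model selection among them cannot help (Theorem~\ref{thm:neg}).
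\item If $\HH$ has finite Littlestone dimension $d$, then a regularizer with $d+1$ finite values makes \eqref{eq:reg} a robust learner for every adversary. Its sample complexity is nearly linear in $d$, in both the realizable and agnostic settings (Theorem~\ref{thm:pos}).
\end{itemize}
The counterexample of \citet{mhs19} has Littlestone dimension at most $2$, so regularization does repair it. Their recommendation is nevertheless justified, by a different obstruction: the data can force a learner's preferences among predictors to run in a cycle.

Limits of regularization are known in multiclass learning with infinitely many labels \citep{dss14,asilis,hou}. In non-robust binary learning there are none, since ERM learns every VC class. For robust learning, \citet{mhs22} showed that rules which consult $\U$ only at the training points can fail, but their example has infinite VC dimension.

The closest earlier notion is the \emph{order compression scheme} of \citet{dkss}. This is an ordering of a superclass of $\HH$ in which the first hypothesis consistent with a sample is already determined by a few of its labels. Such an ordering gives a regularizer that works for all adversaries, because those labels come from a few training examples. \citet{dkss} construct these schemes for several families, including intersection-closed classes and classes of VC dimension one. A class for Theorem~\ref{thm:neg} must have no such scheme of bounded size, and must in addition resist priors and finite lists of orderings. Recent lower bounds for stable compression \citep{stable1,stable2} concern its growth with the VC dimension, whereas we need outright failure at a fixed VC dimension.

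\section{Problem Setup}

We write $\hRisk(f;S)$ for the fraction of examples $(x,y)$ in $S$ such that $f(z)\neq y$ for some $z\in\U(x)$. A predictor is \emph{robustly consistent} with $S$ if $\hRisk(f;S)=0$. A distribution $\D$ is \emph{realizable} if $\Risk(h;\D)=0$ for some $h\in\HH$. A rule $\A$ \emph{robustly PAC learns} $\HH$ if for all $\eps,\delta>0$ there is an $m$ such that, for every $\D$, with probability at least $1-\delta$ over $S\sim\D^m$ and the randomness of $\A$,
\[
\Risk(\A(S);\D)\le\inf_{h\in\HH}\Risk(h;\D)+\eps .
\]
In the realizable setting this is required only for realizable $\D$.\footnote{Our lower bound uses a countable domain and finitely supported distributions. In Section~\ref{sec:pos} we make the usual assumption that the predictors and losses involved are measurable.}

Our lower bound uses only one property of \eqref{eq:reg}. In the next two definitions the sample size is fixed, and the order or prior may depend on it.

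\begin{definition}[Regularized Rule]\label{def:reg}
A rule $\A$ is \emph{regularized} if there is a linear order $\prec$ on $\Y^\X$ with the following property. Whenever $\A(S)$ is robustly consistent with $S$, no $f\prec\A(S)$ is robustly consistent with $S$.
\end{definition}

Rule \eqref{eq:reg}, with ties broken by a fixed order, is regularized: compare predictors first by $\Psi$ and then by the tie-breaking order. This remains true if $\lambda>0$ is chosen from the data, or if the objective is evaluated on a subsample. The definition also covers structural risk minimization, and minimizing $\Psi$ subject to robust consistency. Some restriction on ties is needed, since otherwise every robustly consistent rule would be an instance of \eqref{eq:reg} with $\Psi=0$.

\begin{definition}[Posterior Rule]\label{def:post}
A randomized rule $\A$ is a \emph{posterior rule} if there is a probability measure $\pi$ on $\Y^\X$ with the following property. For every $S$, the law of $\A(S)$ has a density with respect to $\pi$ that is constant on the predictors robustly consistent with $S$.
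\end{definition}

The main example is the Gibbs posterior, whose density is proportional to $\exp(-\beta\hRisk(f;S))$. The temperature may depend on the data.

For a set $\tau\subseteq\X\times\Y$ of labeled points, $\HH_\tau$ denotes the hypotheses that agree with $\tau$, and $\tau\subseteq f$ means that $f$ agrees with $\tau$. Finally, we recall the dimension introduced by \citet{lit88}.

\begin{definition}[Littlestone Dimension]
The empty class has $\lit(\emptyset)=-1$, and a nonempty class has $\lit(\HH)\ge0$. For $n\ge0$, we have $\lit(\HH)\ge n+1$ if and only if some $z\in\X$ satisfies $\lit(\HH_{\{(z,y)\}})\ge n$ for both $y\in\Y$.
\end{definition}

\section{Sometimes No Regularizer and No Prior Works}\label{sec:neg}

We begin with the negative result. The class and the adversary are fixed once, for all sample sizes and all rules.

\begin{theorem}\label{thm:neg}
There are a countable metric space $\X$ and a class $\HH\subseteq\Y^\X$ with $\vc(\HH)\le7$ such that the following holds when $\U(x)$ is the closed unit ball around $x$. Let $m,M\in\mathbb N$ and $\eps,\delta\in(0,1)$, and let each of $\A_1,\dots,\A_M$ be a regularized rule or a posterior rule. Then there is a realizable distribution $\D$, with balanced labels, such that with probability at least $1-\delta$ over $S\sim\D^m$ and the randomness of the rules,
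\[
\min_{1\le i\le M}\Risk(\A_i(S);\D)\ \ge\ \tfrac12-\eps .
\]
\end{theorem}

Under such a distribution a constant predictor has robust risk $1/2$, while bagging has robust risk $O((1+\log(1/\delta))/m)$ \citep{m26,hs26}. Since $M$ is arbitrary, we also get the following.

\begin{corollary}
For this $\HH$ and $\U$, consider a learner that has, for each sample size, a finite list of regularized or posterior rules, and returns one of their outputs. However that output is selected, the learner does not robustly PAC learn $\HH$, even in the realizable setting.
\end{corollary}

Here is the idea. Suppose a sample from one distribution is also fit by the good predictors for a second, conflicting distribution. A successful regularizer must then prefer the first distribution's predictor. We build finitely many distributions, each with $k$ conflicting successors, so that a small sample is likely to fit one of the successors. The forced preferences then contain a cycle.

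The difficulty is to keep the VC dimension bounded. Going around a cycle, hypotheses must eventually forget old labels, and forgetting independently in $k$ directions would shatter $k$ points. We therefore let the place where a hypothesis forgets in one direction determine the length of its memory in the next. All these choices are then recorded in a single integer.

\subsection{States and Their Successors}

Fix $k\in\mathbb N$ and let $L=2^{2^k+1}$. We define finite sets $Q_0,\dots,Q_k$ of \emph{states}, starting from $Q_0=\{*\}$. The construction is a directed variant of the iterated replacement product of graphs \citep[see][]{rvw}.

Given $Q_{j-1}$, take a finite group $\Gamma_j$ with elements $(\gamma_c)_{c\in Q_{j-1}}$ such that no nonempty reduced word of length at most $4L$ in the $\gamma_c^{\pm1}$ equals the identity. Such a group exists because free groups are residually finite: any finite set of nontrivial elements stays nontrivial in some finite quotient. Define a directed graph on $V_j=\Gamma_j\times\Z_L$. For each vertex $v=(g,t)$ and each $c\in Q_{j-1}$, it has an edge labeled $c$ from $v$ to
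\[
v\cdot c=(g\gamma_c,\ t+1).
\]
We call $t(v)=t$ the \emph{time} of $v$. Finally, let $Q_j=V_j\times Q_{j-1}$.

Paths are always directed, and may have length zero. We need two facts about them, proved in Appendix~\ref{app:neg}.

\begin{lemma}\label{lem:paths}
In each graph $V_j$:
\begin{enumerate}
\item[(a)] From any vertex to any vertex there is at most one path of length at most $2L$.
\item[(b)] Suppose nonempty paths of length at most $L$ lead from $w$ and from $w'$ to $u$, and enter $u$ by different edges. If paths of length at most $L$ lead from both $w$ and $w'$ to a vertex $v$, then both pass through $u$.
\end{enumerate}
\end{lemma}

Write a state $a\in Q_j$ as $(a_j,\dots,a_1)$ with $a_i\in V_i$, and let $a_{<i}=(a_{i-1},\dots,a_1)\in Q_{i-1}$. A state $a'$ is an \emph{$i$-successor} of $a$ if it agrees with $a$ in all coordinates above $i$ and $a'_i=a_i\cdot a_{<i}$. Its coordinates below $i$ are arbitrary. The \emph{level} $\lev_a(b)$ of a state $b$ is the largest $i$ with $b_i\ne a_i$, or $0$ if $b=a$.

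States serve both as indices of hypotheses and as points to be labeled. To each $a\in Q_j$ we attach a set $T(a)\subseteq Q_j\times\Y$. Let $T(*)=\{(*,+1)\}$, and for $v\in V_j$ and $a\in Q_{j-1}$ let
\begin{align}
T(v,a)={}&\{((v,b),y):(b,y)\in T(a)\}\label{eq:own}\\
&\cup\{((u,b),y):c\in Q_{j-1},\ u\cdot c=v,\ (b,y)\in T(c)\}\label{eq:past}\\
&\cup\{((v\cdot c,b),-1):b,c\in Q_{j-1}\}.\label{eq:future}
\end{align}
The next lemma says that a successor conflicts with $a$, yet keeps all but one level of $T(a)$.

\begin{lemma}\label{lem:tables}
For every $a\in Q_j$ we have $(a,+1)\in T(a)$. If $a'$ is an $i$-successor of $a$, then
\begin{enumerate}
\item[(a)] $(a',-1)\in T(a)$ and $\lev_a(a')=i$;
\item[(b)] every $(b,y)\in T(a)$ with $\lev_a(b)\ne i$ belongs to $T(a')$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $j$. The first claim follows from \eqref{eq:own}. The graph $V_j$ has no loops, so the points in \eqref{eq:past} and \eqref{eq:future} are exactly those of level $j$.

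If $i=j$, then (a) follows from \eqref{eq:future}. Part \eqref{eq:own} of $T(a)$ is contained in part \eqref{eq:past} of $T(a')$, by taking $u=a_j$ and $c=a_{<j}$. This gives (b).

If $i<j$, then $a'_j=a_j$, so parts \eqref{eq:past} and \eqref{eq:future} are the same for $a$ and $a'$. Both claims follow by applying the induction hypothesis to part \eqref{eq:own}.
\end{proof}

To defeat many rules at once, we need the successor structure to survive any partition of the states into a few parts.

\begin{lemma}\label{lem:color}
Let $Mr\le k$, and color $Q_{Mr}$ with $M$ colors. There are a nonempty monochromatic set $B$ and a set $J\subseteq\{1,\dots,Mr\}$ of size $r$ such that every $a\in B$ has a $j$-successor in $B$ for every $j\in J$.
\end{lemma}

\begin{proof}
We use induction on $M$. Suppose first that every setting of the top $r$ coordinates extends to a state of color $M$, as is the case when $M=1$. Let $B$ be this color class and let $J$ consist of the top $r$ levels. For $j\in J$, being a $j$-successor of a given state constrains only the top $r$ coordinates, so some $j$-successor lies in $B$.

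Otherwise, fix a setting of the top $r$ coordinates that has no extension of color $M$. Its extensions form a copy of $Q_{(M-1)r}$ colored with $M-1$ colors. Successors within this copy are also successors in $Q_{Mr}$, so the induction hypothesis applies.
\end{proof}

\subsection{A Class of Bounded VC Dimension}

We now extend every $T(a)$ to a hypothesis. For a \emph{scale} $s$ with $1\le s<2^k$ and a time $t\in\Z_L$, let the \emph{memory} $\ell(s,t)$ be the unique integer with
\[
2^{s+1}\le\ell(s,t)<2^{s+2}\qquad\text{and}\qquad t-\ell(s,t)\equiv2^s\pmod{2^{s+1}} .
\]
There is then a unique $e\in\{0,1\}$ with $t-\ell(s,t)\equiv(2e+1)2^s\pmod{2^{s+2}}$. Define the \emph{next scale} by $\nu(s,t)=2s+e$. Both definitions make sense because $2^{s+2}$ divides $L$.

The next scale remembers where the memory began. To express this, for $n=2s+e$ with $s$ and $e$ in the ranges above, let $\Delta_t(n)\in\{0,\dots,2^{s+2}-1\}$ be the remainder of $t-(2e+1)2^s$ modulo $2^{s+2}$. The following lemma is proved in Appendix~\ref{app:neg}.

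\begin{lemma}\label{lem:ruler}
Let $t\in\Z_L$.
\begin{enumerate}
\item[(a)] If $0\le g\le\ell(s,t+g)$, then $\ell(s,t+g)-g=\Delta_t(\nu(s,t+g))$.
\item[(b)] For every integer $\beta\ge1$, the set $\{n:\Delta_t(n)\ge\beta\}$ is a union of at most four intervals of integers.
\end{enumerate}
\end{lemma}

We identify a hypothesis on $Q_j$ with the set of points it labels $+1$. For $a\in Q_j$ and $1\le s<2^{k-j+1}$, we define $h_a^s\subseteq Q_j$ recursively. Let $h_*^s=\{*\}$. For $v\in V_j$ and $a\in Q_{j-1}$, put $(u,b)\in h^s_{(v,a)}$ if and only if
\begin{equation}\label{eq:hyp}
\text{a path of length at most $\ell(s,t(v))$ leads from $u$ to $v$,}\quad\text{and}\quad b\in h_c^{\nu(s,t(v))}.
\end{equation}
Here $c$ is the label of the first edge of the path, and $c=a$ if the path is empty. The path is unique by Lemma~\ref{lem:paths}(a). Let $\HH_k=\{h_a^1:a\in Q_k\}$.

\begin{lemma}\label{lem:mono}
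Each $h_a^s$ agrees with $T(a)$. If $s<s'$, then $h_a^s\subseteq h_a^{s'}$.
\end{lemma}

\begin{proof}
Both claims follow by induction on $j$. For the first, the points in \eqref{eq:own} and \eqref{eq:past} use paths of length $0$ and $1$, and so inherit the correct labels. The points in \eqref{eq:future} are negative: a path of length at most $L$ from $v\cdot c$ to $v$ would give a nonempty closed path of length at most $L+1$, contrary to Lemma~\ref{lem:paths}(a). For the second claim, note that $s<s'$ implies both $\ell(s,t)<\ell(s',t)$ and $\nu(s,t)<\nu(s',t)$.
\end{proof}

\begin{lemma}\label{lem:vc}
For every $k$, $\vc(\HH_k)\le7$.
\end{lemma}

\begin{proof}
To test whether $b\in h$, for $h\in\HH_k$, we unroll \eqref{eq:hyp} from level $k$ downward. At level $j$ we hold a scale $s_j$ and a state in $Q_j$, whose top coordinate we call $v_j$. These depend only on $h$ and on the coordinates of $b$ above $j$. The point \emph{passes} level $j$ if a path of length at most $\ell(s_j,t(v_j))$ leads from $b_j$ to $v_j$. In that case we continue with $s_{j-1}=\nu(s_j,t(v_j))$. Thus $b\in h$ exactly when $b$ passes every level.

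Let $D\subseteq Q_k$ be nonempty and shattered, and fix $h_0\in\HH_k$ containing $D$. We will find a set $P\subseteq D$ of at most two points such that the hypotheses containing $P$ have few behaviors on $D$.

\emph{Choosing $P$.} Let $D_k=D$. Suppose $D_j$ is nonempty and its points agree in all coordinates above $j$. Under $h_0$ they have the same $v_j$, and each $b\in D_j$ has a path of length at most $L$ from $b_j$ to $v_j$. By Lemma~\ref{lem:paths}(a), two of these paths coincide once they meet. Let $u_j$ be the first vertex common to all of them, and let
\[
D_{j-1}=\{b\in D_j:b_j=u_j\}.
\]
Stop when $D_{j-1}$ is empty or $j=1$, and let $i$ be the value of $j$ at which we stop. If $D_{i-1}$ is nonempty, then $i=1$ and $D_0$ is a single point; let $P=D_0$. Otherwise every path at level $i$ enters $u_i$ by an edge. They do not all use the same edge, since $u_i$ is their first common vertex. Let $P$ consist of two points of $D_i$ whose paths enter $u_i$ by different edges.

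\emph{One integer for each hypothesis.} Now let $h\in\HH_k$ be any hypothesis containing $P$, and let $s_j,v_j$ refer to $h$. For $j\ge i$, all points of $D_j$ agree with $P$ above level $j$. So they pass those levels and share the same $s_j$ and $v_j$. Moreover,
\begin{equation}\label{eq:spine}
\text{a path of some length $g_j\le\ell(s_j,t(v_j))$ leads from $u_j$ to $v_j$.}
\end{equation}
If the points of $P$ have $j$th coordinate $u_j$, this holds because they pass level $j$. The only other case is $j=i$ with $|P|=2$, where it follows from Lemma~\ref{lem:paths}(b). Define $\sigma(h)=\nu(s_i,t(v_i))=s_{i-1}$. Since $s_j=\lfloor s_{j-1}/2\rfloor$, we have
\begin{equation}\label{eq:digits}
s_{j-1}=\lfloor\sigma(h)/2^{j-i}\rfloor\qquad\text{for all } i\le j\le k.
\end{equation}

\emph{The remaining labels depend only on this integer.} Fix $b\in D\setminus P$, and let $j\ge i$ be such that $b\in D_j\setminus D_{j-1}$. The path from $b_j$ to $u_j$ has a length $\beta\in\{1,\dots,L\}$ and a first label $c$, neither of which depends on $h$. Following it by the path in \eqref{eq:spine} gives a path of length $\beta+g_j\le2L$ from $b_j$ to $v_j$. By Lemma~\ref{lem:paths}(a), this is the only candidate for the path in \eqref{eq:hyp}. So $b$ passes level $j$ if and only if $\beta\le\ell(s_j,t(v_j))-g_j$. As $t(v_j)=t(u_j)+g_j$, Lemma~\ref{lem:ruler}(a) gives
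\[
b\in h\quad\Longleftrightarrow\quad \Delta_{t(u_j)}(s_{j-1})\ge\beta\ \text{ and }\ b_{<j}\in h_c^{s_{j-1}} .
\]
The right side depends on $h$ only through $s_{j-1}$. By Lemma~\ref{lem:ruler}(b), its first condition defines a union of at most four intervals. By Lemma~\ref{lem:mono}, its second defines an upward closed set. The map in \eqref{eq:digits} is monotone, so there is a union $I_b$ of at most four intervals such that $b\in h$ if and only if $\sigma(h)\in I_b$.

Let $n=|D\setminus P|$. As $\sigma$ increases, the labeling of $D\setminus P$ changes at most $8n$ times. Since $D$ is shattered, $2^n\le8n+1$. Hence $n\le5$ and $|D|\le7$.
\end{proof}

\subsection{The Adversary and the Hard Distributions}

It remains to turn the successor relation into forced preferences.

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Carry out the construction separately for each $k\in\mathbb N$. The $k$th \emph{block} consists of the states $Q_k$ and one new point $x_{E,y}$, called a \emph{center}, for each $E\subseteq Q_k$ and $y\in\Y$. Let $\X$ be the disjoint union of the blocks. Put $x_{E,y}$ at distance $1$ from each point of $E$ and from each other center $x_{E',y}$ in its block. All other pairs of distinct points are at distance $2$. This is a metric, and
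\[
\U(x_{E,y})=E\cup\{x_{E',y}:E'\subseteq Q_k\}.
\]
Extend each $h\in\HH_k$ to $\X$ by labeling every center $x_{E,y}$ of every block with $y$, and the states of other blocks with $-1$. Let $\HH$ be the set of all these extensions. A shattered set contains no center. It lies within one block, since some hypothesis labels all of it $+1$. The proof of Lemma~\ref{lem:vc} uses only hypotheses that are positive somewhere on the set, and these come from that block. Hence $\vc(\HH)\le7$.

Given $m,M,\eps,\delta$, let $r=\lceil M/(\delta\eps^m)\rceil$ and work in the block $k=Mr$. For $a\in Q_k$, define $\D_a$ as follows. Draw a uniform label $y$, and independently \emph{omit} each of the levels $1,\dots,k$ with probability $\eps$. Output $(x_{E,y},y)$, where
\[
E=\{b:(b,y)\in T(a)\text{ and }\lev_a(b)\text{ is not omitted}\}.
\]
Let $F_a$ be the set of all predictors in $\Y^\X$ that agree with $T(a)$ and label every center $x_{E,y}$ of the block with $y$. We record three facts.
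\begin{enumerate}
\item[(i)] Every $f\in F_a$ has $\Risk(f;\D_a)=0$, so $\D_a$ is realizable by Lemma~\ref{lem:mono}. Every $f\notin F_a$ has $\Risk(f;\D_a)\ge(1-\eps)/2$, because each label required by $F_a$ is tested with at least this probability.
\item[(ii)] If all examples of $S\sim\D_a^m$ omit level $j$, and $a'$ is a $j$-successor of $a$, then every $f\in F_{a'}$ is robustly consistent with $S$. This is Lemma~\ref{lem:tables}(b).
\item[(iii)] If $a^j$ is a $j$-successor of $a$ for each $j$ in a set $J$, then $F_a$ and the sets $F_{a^j}$ are pairwise disjoint. Indeed, by Lemma~\ref{lem:tables}, the point $a^j$ is positive in $T(a^j)$, and negative in $T(a)$ and in $T(a^{j'})$ for $j'\ne j$.
\end{enumerate}
By (i) and a union bound, it suffices to find an $a$ such that $\Pr_{S\sim\D_a^m}[\A_i(S)\in F_a]\le\delta/M$ for every $i$. Suppose there is none, and color each state by an index $i$ for which this fails. Lemma~\ref{lem:color} gives sets $B$ and $J$, and a single rule $\A$, such that
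\begin{equation}\label{eq:success}
\Pr_{S\sim\D_a^m}[\A(S)\in F_a]>\delta/M\qquad\text{for all }a\in B.
\end{equation}
Let $N$ be the number of levels in $J$ omitted by all $m$ examples. It is binomial with parameters $r$ and $\eps^m$. We claim that some $a\in B$ satisfies
\begin{equation}\label{eq:claim}
\Pr_{S\sim\D_a^m}[\A(S)\in F_a]\le\E\Bigl[\frac1{1+N}\Bigr].
\end{equation}

Suppose $\A$ is regularized, with order $\prec$. By \eqref{eq:success}, for each $a\in B$ the rule outputs a member $f_a$ of $F_a$ on some sample from $\D_a$. All of $F_a$ is robustly consistent with that sample, so $f_a$ is the least element of $F_a$. Choose $a$ in the finite set $B$ with $f_a$ greatest, and choose a $j$-successor $a^j\in B$ for each $j\in J$. By (iii), $f_{a^j}\prec f_a$. If $N\ge1$, then by (ii) some $f_{a^j}$ is robustly consistent with $S$. It precedes every member of $F_a$, so $\A(S)\notin F_a$. This proves \eqref{eq:claim}.

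Suppose instead that $\A$ is a posterior rule, with prior $\pi$. Choose $a\in B$ with $\pi(F_a)$ smallest, and choose successors $a^j\in B$ as before. Given the sample and its omitted levels, (ii) and (iii) show that $F_a$ and $N$ of the sets $F_{a^j}$ are disjoint sets of robustly consistent predictors. Each has prior mass at least $\pi(F_a)$, and the density of $\A(S)$ is the same on all of them. So $\A(S)\in F_a$ with conditional probability at most $1/(1+N)$. This again proves \eqref{eq:claim}.

Finally, with $p=\eps^m$,
\[
\E\Bigl[\frac1{1+N}\Bigr]=\frac{1-(1-p)^{r+1}}{(r+1)p}\le\frac{\delta}{M},
\]
so \eqref{eq:claim} contradicts \eqref{eq:success}.
\end{proof}

The space $\X$ can also be taken to be a subset of Hilbert space. Each block is finite, so by slightly perturbing a regular simplex we can realize it with the distances $1$ unchanged and the distances $2$ replaced by a number just above $1$. Placing the blocks far apart gives the same unit balls.

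\section{Finite Littlestone Dimension Suffices for Regularization}\label{sec:pos}

We now show that for online learnable classes, enlarging the class and regularizing is all that is needed. Let $\lit(\HH)=d$, with $1\le d<\infty$. For any $f\in\Y^\X$, define
\begin{equation}\label{eq:psi}
\Psi_\HH(f)=\min\bigl\{q\in\{0,\dots,d\}:\ \lit(\HH_\tau)\ge d-q\ \text{ for all }\tau\subseteq f\text{ with }|\tau|\le q+1\bigr\},
\end{equation}
where the minimum of the empty set is $\infty$. Thus $f$ is simple if a few of its labels cannot lower the dimension by much. Every $h\in\HH$ has $\Psi_\HH(h)\le d$, but the simplest predictors may lie outside $\HH$. For example, if $\HH$ consists of the singletons on an infinite domain, then each singleton has value $1$ and the all-negative predictor has value $0$.

\begin{theorem}\label{thm:pos}
Let $\lit(\HH)=d$ with $1\le d<\infty$, let $\U$ be any adversary, and let $\eps,\delta\in(0,1/2)$. Take $\Psi=\Psi_\HH$ and $\lambda=1/((d+1)m)$ in \eqref{eq:reg}. With probability at least $1-\delta$, every minimizer $\hat f$ has $\Risk(\hat f;\D)\le\inf_{h\in\HH}\Risk(h;\D)+\eps$, once the sample size reaches
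\[
O\Bigl(\frac{d\log(d/\eps)+\log(1/\delta)}{\eps}\Bigr)\ \text{ for realizable $\D$},\qquad
O\Bigl(\frac{d\log(d/\eps)+\log(1/\delta)}{\eps^2}\Bigr)\ \text{ for arbitrary $\D$}.
\]
\end{theorem}

This applies to the class in Theorem~1 of \citet{mhs19}, which is not properly robustly learnable. Each hypothesis there differs from one fixed predictor on a set shared by its subclass and on a private set. An online learner needs one mistake to identify the subclass and one more to identify the hypothesis, so $d\le2$.

Definition \eqref{eq:psi} is inspired by the irreducible classes of \citet{ggkm}. The proof uses the Standard Optimal Algorithm of \citet{lit88}, which \citet{mhs21} used for robust learning by feeding it adversarial counterexamples. Here that procedure appears only in the analysis, where it shows that every minimizer has a short description.

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
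Let $\SOA_\tau(z)$ be the label $y$ that maximizes $\lit(\HH_{\tau\cup\{(z,y)\}})$, with ties going to $+1$. If $\HH_\tau\ne\emptyset$, the two labels cannot both preserve the dimension, so
\begin{equation}\label{eq:soa}
y\ne\SOA_\tau(z)\quad\Longrightarrow\quad\lit(\HH_{\tau\cup\{(z,y)\}})\le\lit(\HH_\tau)-1 .
\end{equation}
We fix two choices before seeing the data. First, for each predictor $g$ and each example $(x,y)$ on which $g$ is not robustly correct, fix a point of $\U(x)$ that $g$ mislabels. Second, whenever $q\in\{0,\dots,d\}$ and $\Psi_\HH(g)\ge q$, fix an ordered set $W(g,q)\subseteq g$ with
\[
|W(g,q)|\le q\qquad\text{and}\qquad\lit(\HH_{W(g,q)})\le d-q .
\]
For $q=0$ take the empty set. For $q\ge1$ such a set exists because the condition in \eqref{eq:psi} fails at $q-1$.

The objective takes finitely many values, so it has a minimizer. Let $f$ be any minimizer and let $q=\Psi_\HH(f)\le d$. Starting from $\tau=\emptyset$, repeat the following with $g=\SOA_\tau$.
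\begin{enumerate}
\item Suppose $f$ is robustly correct on some $(x_i,y_i)\in S$ and $g$ is not. Let $z$ be the fixed point of $\U(x_i)$ that $g$ mislabels. Record $i$, and add $(z,-g(z))$ to $\tau$.
\item Otherwise $\hRisk(g;S)\le\hRisk(f;S)$. Since $f$ is a minimizer, $\Psi_\HH(g)\ge q$, and so $W(g,q)$ is defined. If $f$ disagrees with it at some point $z$, record the position of $z$ in $W(g,q)$, and add $(z,-g(z))$ to $\tau$. If there is no such point, stop.
\end{enumerate}
Every pair added to $\tau$ agrees with $f$. So by \eqref{eq:psi}, $\lit(\HH_\tau)\ge d-q\ge0$ as long as $|\tau|\le q+1$. By \eqref{eq:soa}, each addition lowers $\lit(\HH_\tau)$ by at least one. Hence the procedure stops after at most $q$ additions.

When it stops, $W=W(g,q)$ agrees with $f$. For every $z\in\X$, the set $W\cup\{(z,f(z))\}$ consists of at most $q+1$ labels of $f$, so
\[
\lit(\HH_{W\cup\{(z,f(z))\}})\ \ge\ d-q\ \ge\ \lit(\HH_W).
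\]
In particular $\HH_W\neq\emptyset$, and \eqref{eq:soa} gives $f(z)=\SOA_W(z)$. That is, $f=\SOA_W$.

The procedure can be replayed from $q$, the recorded symbols, and the at most $d$ examples whose indices were recorded. Each symbol is one of $m$ indices or one of $d$ positions. So every minimizer has one of at most
\[
K=(d+1)(m+d+1)^d
\]
descriptions, each of which determines a predictor from at most $d$ examples. (A description that cannot be replayed is assigned a fixed default predictor.) Also $\lambda d<1/m$, so $\hRisk(f;S)\le\hRisk(h;S)$ for every $h\in\HH$.

In the realizable case, $\hRisk(f;S)=0$ almost surely, and Lemma~\ref{lem:compress}(a) in Appendix~\ref{app:pos} bounds $\Risk(f;\D)$ by $\ln(K/\delta)/(m-d)$. In the agnostic case, fix $h\in\HH$ whose robust risk is within $\eps/2$ of the infimum. Apply Hoeffding's inequality to $h$ and Lemma~\ref{lem:compress}(b) to $f$, each with failure probability $\delta/2$. This gives
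\[
\Risk(f;\D)\le\Risk(h;\D)+\frac dm+2\sqrt{\frac{\ln(2K/\delta)}{2(m-d)}} .
\]
Since $\ln K=O(d\log m)$ for $m\ge2d$, the stated sample sizes follow.
\end{proof}

\section{Discussion and Future Directions}

Robust learning can force a learner to leave the hypothesis class, and it can also force the learner to give up any fixed preference among predictors. For Littlestone classes only the first can happen. For VC classes both can, so a rule such as bagging cannot in general be replaced by a better model class and a better regularizer.

Theorem~\ref{thm:neg} has three limits. The first concerns randomness. The theorem covers posterior sampling. It also covers any regularizer drawn using a number of random bits bounded in terms of the sample size, since the possible draws form a finite list. It does not cover an arbitrary distribution over orders. The cycles in our construction are long, and a random order could break them at a random time. Does every VC class have a successful random regularizer?

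The second concerns the loss. Definition~\ref{def:reg} is tailored to the robust $0$-$1$ loss. A surrogate loss on real-valued scores can distinguish between robustly consistent predictors, and we make no claim about minimizing one.

The third concerns the geometry. Our adversary uses balls in a countable subset of Hilbert space, whereas the lower bound for proper learning holds for balls in all of $\mathbb R^n$. We do not know whether regularization can fail there. Nor do we know whether it can fail for a familiar class of infinite Littlestone dimension, such as the networks of a fixed architecture.

\appendix

\section{Auxiliary Proofs for the Lower Bound}\label{app:neg}

\begin{proof}[Proof of Lemma~\ref{lem:paths}]
A path is determined by its first vertex and its word of labels. We view this word as an element of the free group on $Q_{j-1}$.

(a) Suppose words $p$ and $p'$ of length at most $2L$ describe paths with the same endpoints. Then $p^{-1}p'$ maps to the identity of $\Gamma_j$. It has length at most $4L$, so it is trivial in the free group, and $p=p'$.

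(b) Let $p,p'$ be the words of the paths from $w,w'$ to $u$, and let $q,q'$ be those of the paths from $w,w'$ to $v$. An edge is determined by its head and its label, so $p$ and $p'$ have different last letters. The elements $p^{-1}q$ and $p'^{-1}q'$ have the same image in $\Gamma_j$. Their total length is at most $4L$, so they are equal in the free group.

Suppose $p$ is not a prefix of $q$. Then the reduced form of $p^{-1}q$ begins with the inverse of the last letter of $p$. But the reduced form of $p'^{-1}q'$ either has no inverse letter, or begins with the inverse of the last letter of $p'$. This is a contradiction. So $p$ is a prefix of $q$, and by symmetry $p'$ is a prefix of $q'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ruler}]
(a) Write $\ell=\ell(s,t+g)$ and $\nu(s,t+g)=2s+e$. By definition, $\ell-g\equiv t-(2e+1)2^s\pmod{2^{s+2}}$. Also $0\le\ell-g<2^{s+2}$. Hence $\ell-g=\Delta_t(2s+e)$.

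(b) Represent $t$ by an integer, and let $2^q\le\beta<2^{q+1}$. Split the numbers $n=2s+e$ into three consecutive ranges, some of which may be empty.

If $s\le q-2$, then $\Delta_t(n)<2^{s+2}\le\beta$. This range contributes nothing.

The range $s\in\{q-1,q\}$ has at most four integers, so it contributes at most two intervals.

Finally, suppose $s\ge q+1$ and $\Delta_t(n)<\beta$. Then $p=t-\Delta_t(n)$ is a multiple of $2^{q+1}$ in $(t-\beta,t]$, and there is at most one such multiple. The congruence $p\equiv(2e+1)2^s\pmod{2^{s+2}}$ shows that $2^s$ is the largest power of two dividing $p$. So $p$ determines $s$, and then $e$. Thus at most one $n$ in this range has $\Delta_t(n)<\beta$, and the range contributes at most two intervals.
\end{proof}

\section{Auxiliary Proof for the Upper Bound}\label{app:pos}

The following is the compression bound of \citet{lw86}, applied to the robust loss as in \citet{mhs19}. We include the proof to account for the side information.

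\begin{lemma}\label{lem:compress}
Let $m>d$, and let $\phi_1,\dots,\phi_K$ be fixed maps from samples of size $m$ to predictors. Suppose each $\phi_i$ depends only on the examples in a fixed set of at most $d$ positions. Each of the following holds with probability at least $1-\delta$ over $S\sim\D^m$, simultaneously for all $f\in\{\phi_1(S),\dots,\phi_K(S)\}$.
\begin{enumerate}
\item[(a)] If $\hRisk(f;S)=0$, then $\Risk(f;\D)\le\dfrac{\ln(K/\delta)}{m-d}$.
\item[(b)] $\Risk(f;\D)\le\hRisk(f;S)+\dfrac dm+\sqrt{\dfrac{\ln(K/\delta)}{2(m-d)}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i$, and condition on $d$ examples that determine $f=\phi_i(S)$. The other $m-d$ examples form an i.i.d.\ sample $S'$. If $\Risk(f;\D)>\alpha$, then $f$ is robustly consistent with $S'$ with probability at most $e^{-\alpha(m-d)}$. By Hoeffding's inequality, $\Risk(f;\D)>\hRisk(f;S')+\alpha$ with probability at most $e^{-2\alpha^2(m-d)}$. We also have $\hRisk(f;S')\le\hRisk(f;S)+d/m$. In each case, choose $\alpha$ to make the probability $\delta/K$, and take a union bound over $i$.
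\end{proof}

\end{document}
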